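# Weights can cost independent set a logarithmic factor on hereditary graph classes (unless NP ⊆ BPP)

Claude

*Autonomous unpublished manuscript*

#### Résumé

Demange et Paschos ramènent la version pondérée d'un problème héréditaire à sa version non pondérée au prix d'un facteur $O(\log n)$. Nous montrons que ce facteur est inévitable, sauf si P = NP. Sauf si NP ⊆ BPP, il l'est déjà pour le stable maximum dans une certaine classe héréditaire de graphes.

#### Abstract

Demange and Paschos showed that an approximation algorithm for an unweighted hereditary maximization problem yields one for its weighted version, with a loss of $O(\log n)$. We prove that this loss is necessary. We first construct a hereditary subset problem that is solvable exactly in polynomial time, but whose weighted version is NP-hard to approximate within $(1+\epsilon)/\ln n$ for every $\epsilon>0$. The constant is optimal. We then turn to maximum independent set (IS) and its weighted version (WIS), assuming NP ⊄ BPP. We construct a hereditary class of graphs on which the best polynomial time ratio is $\Theta(1/\log n)$ for IS and $\Theta(1/\log^2 n)$ for WIS. On a second hereditary class, IS has a randomized constant-ratio algorithm, while WIS cannot be approximated within $(\ln\ln n)^3/\ln n$. The algorithms receive only the graph, and all weights are polynomially bounded.

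**Keywords**: approximation algorithm, inapproximability, hereditary problem, weighted independent set, list decoding.

## 1 Introduction

### 1.1 The setting and the problems considered

A property $\pi$ of finite sets is *hereditary* if it passes to subsets. The associated *hereditary subset problem* $\Pi$ asks for a largest subset with property $\pi$ of a given $n$-element set. In the weighted version W$\Pi$, the elements carry positive weights and a heaviest such subset is sought. Its weight is denoted by $\beta_w$.

Our main example is IS, where the elements are the vertices of a graph and $\pi$ is independence. We study it on *hereditary classes*, that is, classes of graphs closed under vertex deletion.

As in [6], approximation ratios are at most 1 and may depend on the instance. We assume that they do not decrease when elements are deleted. PTAA stands for polynomial time approximation algorithm. A randomized PTAA must attain its ratio with probability at least $2/3$.

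We use the following notation:

- $\alpha(G)$ and $\alpha_w(G)$ are the optimal values of IS and WIS;
- $w(S)$ is the total weight of $S$;
- $G[S]$ is the subgraph induced by $S$, and $e(G)$ is the number of edges of $G$.

We shall also use the Chernoff bound for a sum $X$ of independent indicator variables:

$$\Pr[X\ge x]\le (\mathrm e\,\mathbb E X/x)^x\qquad(x>0).\tag{1}$$

### 1.2 Our results

Demange and Paschos [6, theorem 1] turn a ratio $\rho$ for $\Pi$ into a ratio $\Omega(\rho/\log n)$ for W$\Pi$. They state this for induced-subgraph problems. Their proof uses only heredity, so it applies to all hereditary subset problems and within every hereditary class. How much of the logarithmic loss is real?

In many cases none of it is. Crescenzi, Silvestri and Trevisan [4] showed that weights do not change the approximation threshold of a number of standard problems. Halldórsson [12] obtained the ratio $\Omega(\log^2 n/n)$ for WIS, previously known for IS. We know of no earlier hereditary problem for which an unbounded loss was shown to be necessary.

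The closest work in the negative direction is structural. It compares the Hall ratio $\max_S |S|/\alpha(G[S])$ with its weighted analogue, the fractional chromatic number. Dvořák, Ossona de Mendez and Wu [8] showed that the first can be bounded while the second is not, and Davies, Hatzel and Yepremyan [5] brought the bound down to $2+\epsilon$. Steiner [18] showed that the quotient of the two can be $(\log n)^{1-o(1)}$. These results concern the existence of independent sets and give no hardness of approximation.

We prove three separations.

| Problem | Unweighted ratio achieved | Weighted ratio excluded | Assumption |
|---|---|---|---|
| a subset problem (theorem 1) | $1$ | $(1+\epsilon)/\ln n$ | P ≠ NP |
| IS on a class $\mathcal X_1$ (theorem 2) | $\Omega(1/\log n)$ | $C/\ln^2 n$, for some constant $C$ | NP ⊄ BPP |
| IS on a class $\mathcal X_2$ (theorem 3) | $\Omega(1)$, randomized | $(\ln\ln n)^3/\ln n$ | NP ⊄ BPP |

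Section 2 determines the worst-case loss, including its leading constant. Section 3 prepares the two graph constructions. Section 4 contains the main result: the reduction of [6] is optimal up to a constant factor, even for IS. Section 5 shows that nearly the whole loss persists when the unweighted ratio is constant, and section 6 treats cliques and $l$-colorable subgraphs.

The two classes are designed for these separations, and we do not claim that they can be recognized in polynomial time. We also do not decide whether the factor $(\ln\ln n)^3$ in theorem 3 can be removed.

Several ingredients come from earlier work.

- List decoding of NP witnesses appears in Kumar and Sivakumar [14].
- Gap amplification by expander walks is taken from [1], and random sparsification of hard instances is used in [2, 20].
- Random graphs with layers of very different sizes go back to Pyber, Rödl and Szemerédi [16]; see also [3, 18].
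- Splitting a subgraph into a negligible, an independent and a sparse part follows [5, 18]. Restricting the edges by an auxiliary graph is done in [5].
- Our auxiliary graph is of the nearly antipodal kind studied in [10], and our rounding adapts that of [13].

## 2 The exact cost of weights for hereditary subset problems

### 2.1 The upper bound

The following elementary variant of the reduction of [6] fixes the constant to be matched.

**Proposition 1.** *A PTAA with ratio $\rho$ for $\Pi$ yields one with ratio $\rho/(1+\ln n)$ for W$\Pi$.*

**Proof.** Sort the elements by non-increasing weight, run the PTAA on every prefix, and return the heaviest answer. Let $W$ be its weight. Let $s_1,s_2,\dots$ be the elements of an optimal solution, in sorted order. On the prefix ending at $s_i$, the PTAA returns at least $\rho i$ elements, each of weight at least $w(s_i)$. Hence $w(s_i)\le W/(\rho i)$. Summing over $i$ gives the claim. ∎

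**Remark 1.** For very small ratios depending only on $n$ there is no loss, which is why we study restricted classes. Let the ratio be $f(n)/n$, where $f\ge1$ is non-decreasing and $f(\sqrt n)=\Omega(f(n))$. Discard infeasible singletons. Split the elements heavier than $w_{\max}/n$ into $O(\log n)$ dyadic weight classes, of sizes $n_i$. Let $W$ be the largest among $w_{\max}$ and the weights of the answers on these classes. Treating the classes with $n_i\le\sqrt n$ separately, we get

$$\beta_w\le W+2W\sum_i \frac{n_i}{f(n_i)}=O\!\left(\frac{Wn}{f(n)}\right).$$

### 2.2 A matching lower bound

**Theorem 1.** *There is a hereditary property $\pi$ of finite sets of strings, decidable in polynomial time, such that:*

1. *$\Pi$ is solvable exactly in polynomial time;*
2. *for every $\epsilon>0$, approximating W$\Pi$ within $(1+\epsilon)/\ln n$ is NP-hard, even with integer weights at most $n^2$.*

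**Proof.** Let $\varphi$ be a CNF formula of length $m\ge4$, with variables indexed in $\{0,\dots,m-1\}$. Let $p$ be the least prime with $p\ge4m^4$. The *items* of $\varphi$ are the tuples $(\varphi,b,x,y)$ with $1\le b\le2^m$ and $x,y\in\mathbb F_p$. Such an item lies in *block* $b$ and has *price* $1/(bp)$.

A *witness* is a polynomial $f\in\mathbb F_p[X]$ of degree less than $m$ whose coefficients form a satisfying 0–1 assignment of $\varphi$. Let $S_f$ be the set of all items $(\varphi,b,x,f(x))$.

A set has property $\pi$ if it consists of items of a single formula and one of the following holds:

- it is *cheap*, meaning that its total price is at most $1+3/m$;
- it is contained in $S_f$ for some witness $f$.

This property is hereditary.

**Proof of item 1.** Treating each formula separately, we may assume that the input $Q$ consists of items of $\varphi$. Let $q_b$ be the number of its items in block $b$.

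Sudan's algorithm [19], given $q$ distinct points of $\mathbb F_p^2$, lists all polynomials of degree less than $m$ that pass through more than $2\sqrt{mq}$ of them. It runs in deterministic time polynomial in $m$, $p$ and $q$, and the points may share abscissae. Consider the following algorithm.

```
BEGIN (*EXACT*)
  compute a largest cheap subset of Q, taking items by increasing price;
  run Sudan's algorithm on each non-empty block of Q;
  OUTPUT the largest among the cheap set and the sets Q ∩ S_f,
         where f ranges over the listed polynomials that are witnesses;
END. (*EXACT*)
```

Let $f$ be a witness that is never listed. It suffices to find a cheap subset of $Q$ of size $|Q\cap S_f|$. Let $s_b$ be the number of items of $Q\cap S_f$ in block $b$. Then $s_b\le p$ and $s_b\le2\sqrt{mq_b}$.

In the blocks with $s_b\le4m^2$, keep the items of $Q\cap S_f$. Their total price is at most $4m^2(1+m\ln2)/p\le1/m$.

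In each remaining block we have $q_b\ge s_b^2/(4m)\ge ms_b$, and we mark $ms_b$ items of $Q$. Let $s$ be the sum of the $s_b$ over these blocks, and assume $s>0$, since otherwise we are done. Keep the $s$ marked items with the largest block numbers, and let $b_0$ be the least block number among them.

The other $(m-1)s$ marked items lie in blocks numbered at most $b_0$, and each block has at most $mp$ marked items. Thus $b_0p\ge(m-1)s/m$. The $s$ items just kept therefore have total price at most $m/(m-1)\le1+2/m$.

Altogether we have kept $|Q\cap S_f|$ items of total price at most $1+3/m$. So EXACT is optimal. It also decides $\pi$, since $Q$ has property $\pi$ exactly when the output is $Q$. ∎

**Proof of item 2.** Fix an integer $c$ with $(1+\epsilon)c/(c+2)>1$. Put $N=p^c$, which is at most $2^m$ for large $m$. Take all items of $\varphi$ in blocks $1,\dots,N$, so that $n=p^{c+2}$. Give the items of block $b$ the weight $\lfloor N^2/b\rfloor$.

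If $\varphi$ is unsatisfiable, all feasible sets are cheap, so $\beta_w\le(1+3/m)N^2p$. If $\varphi$ is satisfiable, a witness gives

$$\beta_w\ge\Big(1-\frac1N\Big)N^2p\ln N=\Big(1-\frac1N\Big)\frac{c}{c+2}\,N^2p\ln n.$$

For large $m$, ratio $(1+\epsilon)/\ln n$ distinguishes the two cases. ∎

## 3 Towards lower bounds for WIS

### 3.1 Inflations of triangle-free graphs

**Definition 1.** A graph $G$ is an *inflation* of a *host* graph $B$ if $V(G)$ can be partitioned into non-empty cliques $K_u$, $u\in V(B)$, such that edges between distinct cliques $K_u,K_v$ occur only when $uv\in E(B)$. The vertices of $K_u$ are said to lie *over* $u$.

Clearly $\alpha(G)\le|V(B)|$. The inflations of the members of a hereditary class again form a hereditary class. Our algorithms know neither $B$ nor the partition, and use the next lemma instead.

**Lemma 1.** *Given an inflation $G$ of an unknown triangle-free graph $B$, one can find in polynomial time a triangle-free induced subgraph $H$ with at least $\frac23\alpha(G)$ vertices. In particular, $H$ has at most two vertices over each host vertex.*

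**Proof.** Call an edge *thick* if its ends have three pairwise non-adjacent common neighbors. If an edge joins distinct cliques $K_u$ and $K_v$, all common neighbors of its ends lie in $K_u\cup K_v$, so it is not thick.

While a thick edge exists, delete one of its ends. No clique becomes empty. In the remaining graph, take an inclusion-maximal set $S$ inducing a triangle-free graph $H$.

Suppose that $S$ misses $K_z$, and choose a remaining vertex of $K_z$. It forms a triangle with two vertices of $S$. As $B$ is triangle-free, these two lie in one clique $K_u$, with $uz\in E(B)$. Charge $z$ to $u$.

The host vertices charged to $u$ are pairwise non-adjacent. There are at most two of them, since no thick edge remains. If $n_i$ cliques meet $S$ in exactly $i$ vertices, then $|V(B)|\le n_1+3n_2\le\frac32|S|$. ∎

For every $Q\subseteq V(B)$, the part of $H$ over $Q$ has at most $4e(B[Q])+|Q|$ edges.

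### 3.2 Types, labels and clashes

By [9], there is a constant $\gamma>0$ for which the following problem is NP-hard. The input is a formula with $m$ clauses, each on three distinct variables, with every variable in five clauses. One must distinguish satisfiable formulas (*yes-instances*) from those in which no assignment satisfies more than $(1-\gamma)m$ clauses (*no-instances*). From now on $m$ is sufficiently large, and

$$L=\ln m.$$

Let $F$ be the graph of literal occurrences, two occurrences being adjacent if they lie in the same clause or are opposite literals. In a yes-instance, some independent set of $F$ meets every clause. In a no-instance, $\alpha(F)\le(1-\gamma)m$. Call two clauses *close* if they share a variable. Each clause is close to at most 13 clauses, itself included.

Construct a regular expander of constant degree on the set of clauses (see [7]). Let $T$ be the set of its walks with $t$ vertices, which we call *types*. Each coordinate of a uniformly random type is uniformly distributed.

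By Gillman's theorem [11], the fraction of the coordinates lying in a fixed set deviates from the density of that set by $\gamma/4$ or more with probability $O(\mathrm e^{-ct})$, where $c=c(\gamma)>0$. We can therefore choose $t=O(\ln L)$ so that the following holds.

> (∗) For every set $Y$ of at least $\gamma m/2$ clauses, all but at most $|T|/L^3$ types have at least $\gamma t/4$ coordinates in $Y$.

A *label* of a type selects one literal occurrence from the clause in each coordinate. A type has $\sigma=3^t=L^{O(1)}$ labels, and $m\le|T|\le mL^{O(1)}$. Two labelled types *clash* if an occurrence selected by one is adjacent in $F$ to an occurrence selected by the other. In a yes-instance, all types can be labelled from one independent set of $F$, and then no clash occurs.

For types $\tau,\tau'$ put

$$\kappa(\tau,\tau')=\frac m{t^2}\,\big|\{(s,s'):\tau_s\text{ is close to }\tau'_{s'}\}\big|.$$

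The function $\kappa$ is symmetric, and

$$\kappa(\tau,\tau')\le m,\qquad \sum_{\tau'\in T}\kappa(\tau,\tau')\le13|T|.\tag{2}$$

**Lemma 2.** *Consider a no-instance. Let $\mu$ be a probability distribution on labelled types under which no type has probability above $L^2/|T|$. Then every type $\tau$, apart from at most $|T|/L^3$ exceptional ones, satisfies for each of its labels $a$*

$$\sum_{(\tau',a')\text{ clashing with }(\tau,a)}\mu(\tau',a')\,\kappa(\tau,\tau')\ \ge\ c_0:=\frac{\gamma^2}{96}.$$

**Proof.** For $z\in V(F)$, let $\nu(z)$ be the expected fraction of coordinates that select $z$ under $\mu$. Call $z$ *heavy* if $\nu(z)\ge\gamma/(24m)$.

Let $Y$ be the set of clauses without a heavy occurrence. Their occurrences have total $\nu$-mass less than $\gamma/8$. If $|Y|\ge\gamma m/2$, then by (∗) a type drawn from $\mu$ has at least $\gamma t/4$ coordinates in $Y$ with probability at least $1-1/L\ge1/2$. The mass would then be at least $\gamma/8$. Hence $|Y|<\gamma m/2$.

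Call a clause *blocked* if each of its three occurrences has a heavy neighbor. A clause that is neither blocked nor in $Y$ has an occurrence without a heavy neighbor. This occurrence is itself heavy, because the other two are not. The occurrences so obtained are independent in $F$, so there are at most $(1-\gamma)m$ of them. Thus at least $\gamma m/2$ clauses are blocked.

By (∗), all but at most $|T|/L^3$ types $\tau$ have at least $\gamma t/4$ blocked coordinates. Fix such a type and any label $a$, and draw $(\tau',a')$ from $\mu$. The expected number of pairs $(s,s')$ at which adjacent occurrences are selected is at least

$$\frac{\gamma t}4\cdot\frac{\gamma t}{24m}.$$

Each such pair consists of close clauses and causes a clash. Multiplying by $m/t^2$ gives the claim. ∎

**Definition 2.** Let $B$ be a graph in which each vertex $u$ has a type $\tau_u$ and a weight $w_u$. The graph $G(B)$ has a vertex $(u,a)$ of weight $w_u$ for each label $a$ of $\tau_u$. Distinct vertices $(u,a)$ and $(v,b)$ are adjacent if $u=v$, or if $uv\in E(B)$ and $(\tau_u,a)$ clashes with $(\tau_v,b)$.

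The graph $G(B)$ is an inflation of $B$, and

$$\alpha_w(G(B))=w(V(B))\quad\text{in a yes-instance.}\tag{3}$$

## 4 The logarithmic loss is necessary for independent set

Put $g(q)=\ln(16q)\ln\ln(16q)$. Let $\mathcal B_1$ be the class of triangle-free graphs $B$ in which every set $Q$ of $q\ge1$ vertices contains a set $Z$ with

$$|Z|\le q/10,\qquad e(B[Q\setminus Z])\le1000\,q\,g(q).\tag{4}$$

Let $\mathcal X_1$ be the class of inflations of members of $\mathcal B_1$. Both classes are hereditary.

**Theorem 2.**

1. *On $\mathcal X_1$, IS has a deterministic PTAA with ratio $\Omega(1/\log n)$.*
2. *There is a constant $C$ such that, unless NP ⊆ BPP, WIS has no randomized PTAA with ratio $C/\ln^2n$ on $\mathcal X_1$. This holds even for polynomially bounded integer weights.*

### 4.1 The unweighted algorithm

Shearer's greedy procedure [17] finds in polynomial time an independent set of size $\Omega(h\ln d/d)$ in any triangle-free graph with $h$ vertices and average degree at most $d$, where $d\ge2$.

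```
BEGIN (*TRIM*)
  compute H by lemma 1, and let h be its order;
  d ← ⌈100000 g(h)⌉;
  choose a maximal set E0 of edges of H with maximum degree at most d;
  delete the vertices that meet exactly d edges of E0;
  OUTPUT the result of Shearer's procedure on the remaining graph;
END. (*TRIM*)
```

**Proof of item 1.** Apply (4) to the set of host vertices met by $H$, which has size at most $h$. It shows that some set of at most $h/5$ vertices of $H$ covers all but at most $5000\,h\,g(h)$ edges. Therefore

$$|E_0|\le dh/5+dh/20=dh/4,$$

and at most $h/2$ vertices are deleted. By maximality, every edge between surviving vertices belongs to $E_0$, so their degrees are below $d$. The output has size $\Omega(h\ln d/d)=\Omega(h/\ln(16h))$, and $\frac23\alpha(G)\le h\le n$. ∎

### 4.2 The hard weighted instances

Put $N=m^{10}$ and $D=\lfloor L\ln L\rfloor$. The random host $B$ has a vertex $u=(\tau,k)$ for every type $\tau$ and every integer *index* $k$ with $N\le k<mN$. This vertex has weight $w_u=1/(k|T|)$. There are at most $m^{13}$ vertices. Their total weight lies in $[L,L+1]$ and is divided equally among the types.

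Join each pair $u,v$ independently with probability

$$p_{uv}=D\,\kappa(\tau_u,\tau_v)\max\{w_u,w_v\}\le D/N.$$

**Lemma 3.** *With probability $1-o(1)$, every non-empty $Q\subseteq V(B)$ satisfies (4), and the vertices lying in triangles have total weight at most 1.*

**Proof.** The expected number of triangles is at most $(m^{13}D/N)^3=m^9D^3$, and each vertex weighs at most $m^{-11}$. Markov's inequality gives the second assertion.

Fix $Q$ of size $q$, and put $\lambda(\tau)=\sum_{v\in Q}\kappa(\tau,\tau_v)$. Define

$$Z=\{(\tau,k)\in Q:\ k\le\lambda(\tau)/(130|T|)\}.$$

This set does not depend on the random edges. By (2),

$$|Z|\le\sum_\tau\frac{\lambda(\tau)}{130|T|}\le \frac q{10}.$$

Let $X=e(B[Q\setminus Z])$. Charging each pair to an end of larger weight gives

$$\mathbb EX\le\sum_{u\in Q\setminus Z}Dw_u\lambda(\tau_u)\le130Dq.$$

If $q\ge m$, then $D\le g(q)$, and (1) gives $\Pr[X\ge1000Dq]\le \mathrm e^{-1000Dq}\le m^{-24q}$.

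If $q<m$, then $\mathbb EX\le q^2D/N\le qm^{-8}$, and (1) gives $\Pr[X\ge3q]\le m^{-24q}$.

There are at most $m^{13q}$ sets of size $q$, so a union bound completes the proof. ∎

**Lemma 4.** *In a no-instance, $\alpha_w(G(B))=O(1/L)$ with probability $1-o(1)$.*

**Proof.** Since $\sigma=L^{O(1)}$, there are constants $A\ge2$ and $C_1$ such that

$$\sigma L^{-c_0A/2}\le L^{-3},\qquad(\sigma L)^2\le L^{C_1}.$$

Put $\theta=A/L$. For an index $k$, a *$k$-seed* is a set $J\subseteq V(G(B))$ that has at most one vertex over each host vertex, uses only indices at most $k$, and satisfies $\theta\le w(J)\le2\theta$. We show that every seed excludes almost all vertices of larger index.

Fix $k$ and put $\Lambda=k|T|$. A $k$-seed consists of at most $2\theta\Lambda$ vertices, chosen among at most $\sigma\Lambda$. The number of $k$-seeds is thus at most

$$\big(\mathrm e\sigma/(2\theta)\big)^{2\theta\Lambda}\le L^{C_1\theta\Lambda}.\tag{5}$$

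Fix a $k$-seed $J$. Its normalized weights define a distribution $\mu$ on labelled types. Each type has probability at most $(L+1)/(\theta|T|)\le L^2/|T|$, so lemma 2 applies. The host vertices of exceptional type have total weight at most $(L+1)/L^3\le\theta$.

Let $v$ be a host vertex of non-exceptional type and index greater than $k$, and let $b$ be a label of $\tau_v$. For $(u,a)\in J$ we have $p_{uv}=D\kappa(\tau_u,\tau_v)w_u$. By lemma 2, the probability that $(v,b)$ has no neighbor in $J$ is at most

$$\exp(-c_0Dw(J))\le L^{-c_0A/2}.$$

Call such a vertex $v$ *free* if $(v,b)$ has no neighbor in $J$ for some $b$. This has probability at most $L^{-3}$. These events are independent for distinct $v$, because they depend on disjoint sets of host pairs.

Let $W$ be the total weight of the free vertices. We have $\Lambda w_v\le1$ for each $v$ under consideration, and $L^x-1\le Lx$ for $0\le x\le1$. Therefore

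$$\mathbb E\,L^{\Lambda W}\le\prod_v\big(1+L^{-2}\Lambda w_v\big)\le\exp\big(\Lambda(L+1)/L^2\big)\le L^{\theta\Lambda}.$$

By Markov's inequality, $\Pr[W\ge(C_1+2)\theta]\le L^{-(C_1+1)\theta\Lambda}$. Using (5) and summing over $k$, the probability that this happens for some seed is at most $mN\mathrm e^{-\theta N}=o(1)$.

Suppose that it happens for no seed, and let $I$ be an independent set with $w(I)\ge\theta$. Take the least $k$ for which the part $J$ of $I$ with indices at most $k$ weighs at least $\theta$. One index contributes at most $1/N\le\theta$ to $w(I)$, so $J$ is a $k$-seed. Every vertex of $I\setminus J$ lies over a host vertex that is free or of exceptional type. Hence

$$w(I)\le2\theta+\theta+(C_1+2)\theta=O(1/L).\qquad∎$$

**Proof of item 2 of theorem 2.** Delete from $B$ every vertex lying in a triangle, and call the result $B'$. The graph $G(B')$ is built in randomized polynomial time and has $n\le m^{14}$ vertices.

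With probability $1-o(1)$ it belongs to $\mathcal X_1$, by lemma 3. By (3) and lemmas 3 and 4, with probability $1-o(1)$ its optimum is at least $L-1$ in a yes-instance and $O(1/L)$ in a no-instance. The gap is $\Omega(L^2)=\Omega(\ln^2n)$.

Replacing the weight at index $k$ by the integer $\lfloor mN/k\rfloor$ changes the gap by a factor of at most 2. For a sufficiently large constant $C$, ratio $C/\ln^2n$ therefore distinguishes the two cases with bounded error. ∎

Applying proposition 1 to each item of theorem 2 determines both thresholds.

**Corollary 1.** *Unless NP ⊆ BPP, the best polynomial time ratios on $\mathcal X_1$ are $\Theta(1/\log n)$ for IS and $\Theta(1/\log^2n)$ for WIS. In particular, no reduction from WIS to IS that is valid on every hereditary class loses only a factor $o(\log n)$.*

## 5 A constant ratio without weights

For $\ell,\Delta\ge1$, call a graph $B$ *$(\ell,\Delta)$-tame* if both of the following conditions hold.

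- **(a)** There are unit vectors $z_u$ such that $|z_u+z_v|^2\le1/(12+\ln\ell)$ for every edge $uv$.
- **(b)** Every set $Q$ of $q$ vertices spans at most $\Delta q$ edges. Moreover, $Q$ has a partition $Z\cup U\cup R$ with $|Z|\le q/\Delta$, with $U$ independent, and with $e(B[R])\le\ell q$.

Condition (a) excludes triangles, since $2z_u=(z_u+z_v)+(z_u+z_x)-(z_v+z_x)$. Let $\mathcal X_2$ be the class of inflations of graphs that are $(\ell,\Delta)$-tame for some $\ell$ and $\Delta$. This class is hereditary.

**Theorem 3.**

1. *On $\mathcal X_2$, IS has a randomized PTAA with a constant ratio.*
2. *Unless NP ⊆ BPP, WIS has no randomized PTAA with ratio $(\ln\ln n)^3/\ln n$ on $\mathcal X_2$. This holds even for polynomially bounded integer weights.*

### 5.1 Rounding twice

For a graph $H$ with $h\ge1$ vertices, put $\eta(H)=1/\ln(3+e(H)/h)$ and

$$\Phi(H)=\min\sum_{uv\in E(H)}\max\{0,\ |x_u+x_v|^2-\eta(H)\},$$

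where the minimum is taken over unit vectors $x_v$. This is a semidefinite program.

**Lemma 5.** *There is a randomized polynomial time procedure THIN that, with probability at least $1/50$, returns an induced subgraph of $H$ with at least $h/10$ vertices and at most $25(2h+\Phi(H))$ edges.*

**Proof.** Compute vectors of value at most $\Phi(H)+h$. Draw a standard Gaussian vector $\xi$, and keep the vertices $v$ with $\xi\cdot x_v\ge1$. Each vertex is kept with probability greater than $0.158$. So at least $h/10$ vertices are kept with probability at least $0.06$.

Consider an edge $uv$, and put $y=|x_u+x_v|^2$ and $\eta=\eta(H)$. The edge survives with probability at most

$$\Pr[\xi\cdot(x_u+x_v)\ge2]\le \mathrm e^{-2/y}.$$

If $y\le2\eta$, this is at most $h/e(H)$. Otherwise it is at most $y/2\le y-\eta$. The expected number of surviving edges is therefore at most $2h+\Phi(H)$. By Markov's inequality, 25 times this bound is exceeded with probability at most $0.04$. ∎

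The following algorithm uses neither $\ell$ nor $\Delta$.

```
BEGIN (*TWICE*)
  compute H by lemma 1;
  H1 ← H without its vertices of degree above twice the average;
  H2 ← THIN(H1);
  H3 ← THIN(H2);
  OUTPUT the minimum-degree greedy independent set of H3;
END. (*TWICE*)
```

**Proof of item 1.** Let $h$ and $h_i$ be the orders of $H$ and $H_i$. Suppose that both calls of THIN succeed. Apply (b) to the set of the $q\le h$ host vertices met by $H$. Then $e(H)\le5\Delta h$, so $H_1$ has maximum degree at most $20\Delta$. Also $h_1\ge h/2$.

In $H_1$, at most $40q$ edges meet the part over $Z$. At most $4\ell q+q$ other edges fail to join the part over $U$ to the part over $R$. Assigning opposite unit vectors to these two parts gives

$$\Phi(H_1)\le4\cdot45\ell q\le360\ell h_1.$$

Hence $e(H_2)\le9050\,\ell h_1\le90500\,\ell h_2$, and so $\eta(H_2)\ge1/(12+\ln\ell)$.

Now give each vertex of $H_2$ the vector $z_u$ of its host vertex. By (a), only edges inside the cliques $K_u$ contribute to the objective, and these edges form a matching. Thus $\Phi(H_2)\le2h_2$, and $e(H_3)\le100h_2\le1000h_3$.

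The greedy algorithm attains Turán's bound, so the output has size at least

$$h_3/2001\ge h/(200\cdot2001)\ge10^{-6}\alpha(G).$$

Both calls succeed with probability at least $1/2500$. A constant number of repetitions raises this to $2/3$. ∎

### 5.2 The hard weighted instances

Put $\epsilon=1/(8\ln L)$ and $d=\lceil128\ln^3L\rceil$. Two points of the cube $\{-1,1\}^d$ are *opposite* if they agree in at most $\epsilon d$ coordinates. We need the following fact.

> (∗∗) If $X,X'$ are subsets of the cube of density at least $1/L$, then some point of $X$ is opposite to some point of $X'$.

To see this, let $f$ be the Hamming distance from a uniformly random point to $X$. By the bounded differences inequality [15], each tail of $f$ at distance $a$ from its mean has probability at most $\mathrm e^{-2a^2/d}$. The lower tail gives $\mathbb Ef\le\sqrt{(d\ln L)/2}$. The upper tail then gives a point of $-X'$ with $f\le\sqrt{2d\ln L}\le\epsilon d$.

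Let $P=T\times\{-1,1\}^d$ be the set of *sites*. Sites $(\tau,x)$ and $(\tau',x')$ are *linked* if $\kappa(\tau,\tau')>0$ and $x,x'$ are opposite. A site is linked to at most

$$(13t^2|T|/m)\,(\mathrm e/\epsilon)^{\epsilon d}=\exp\big(O(\ln^2L\,\ln\ln L)\big)$$

sites. Fix an integer $\Gamma=\exp(O(\ln^2L\ln\ln L))$ that exceeds this bound and is at least $10\sigma L$. Put

$$r=\lfloor L/(\ln L)^{5/2}\rfloor,\qquad s_i=m\Gamma^{19i}\quad(1\le i\le r).$$

Note that $r\le\Gamma$ and $\Gamma^{19r}=m^{o(1)}$.

For each site $\omega=(\tau,x)$ and each *layer* $i\le r$, the host $B$ has a *cell* $(\omega,i)$. This cell consists of $s_i$ vertices of type $\tau$ and weight $1/(s_i|P|)$. Each layer thus weighs 1. The weights are proportional to the integers $\Gamma^{19(r-i)}\le m$.

Whenever $\omega,\omega'$ are linked and $i<j$, join each vertex of $(\omega,i)$ to each vertex of $(\omega',j)$ independently with probability $\Gamma^3/s_i$. There are no other edges. The orders of $B$ and $G(B)$ lie between $m$ and $m^4$.

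**Lemma 6.** *With probability $1-o(1)$, the graph $B$ is $(10L,\Gamma^6)$-tame.*

**Proof.** Give the vertices at site $(\tau,x)$ the vector $x/\sqrt d$. On each edge, $|z_u+z_v|^2\le4\epsilon\le1/(12+\ln(10L))$. This proves (a).

A vertex has in expectation at most $r\Gamma^4\le\Gamma^5$ neighbors in earlier layers. By (1) and a union bound, with probability $1-o(1)$ no vertex has more than $\Gamma^6$ of them. This proves the first part of (b).

Fix $Q$ of size $q\ge1$. Let $q(\omega,i)$ be the number of its vertices in the cell $(\omega,i)$. Let $\lambda(\omega)$ be the number of its vertices at $\omega$ or at a site linked to $\omega$. Then $\sum_\omega\lambda(\omega)\le\Gamma q$. Partition $Q$ according to its cells:

- $Z$ comes from the cells with $q(\omega,i)\le\lambda(\omega)/\Gamma^8$;
- $R$ comes from the other cells with $s_i\ge\Gamma^3\lambda(\omega)$;
- $U$ is the rest.

First, $|Z|\le r\Gamma q/\Gamma^8\le q/\Gamma^6$.

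Second, suppose that linked sites $\omega,\omega'$ have cells $(\omega,i)$ and $(\omega',j)$ contributing to $U$, with $i<j$. Then

$$s_i\ge q(\omega,i)>\frac{\lambda(\omega)}{\Gamma^8}\ge\frac{q(\omega',j)}{\Gamma^8}>\frac{\lambda(\omega')}{\Gamma^{16}}>\frac{s_j}{\Gamma^{19}}\ge s_i.$$

This is impossible, so $U$ is independent.

Third, $R$ does not depend on the random edges. A vertex of $R$ in the cell $(\omega,i)$ has in expectation at most $\lambda(\omega)\Gamma^3/s_i\le1$ neighbors of $Q$ in later layers. Thus $\mathbb E\,e(B[R])\le q$, and (1) gives

$$\Pr[e(B[R])\ge10Lq]\le m^{-10q}.$$

There are at most $m^{4q}$ sets of size $q$, so a union bound completes the proof. ∎

**Lemma 7.** *In a no-instance, $\alpha_w(G(B))\le4$ with probability $1-o(1)$.*

**Proof.** Take cells at linked sites in layers $i<j$, and a subset of density at least $1/\Gamma$ in each. No edge joins the two subsets with probability at most $\mathrm e^{-\Gamma s_j}$. There are at most $4^{s_j}$ such pairs of subsets, and polynomially many pairs of cells. So with probability $1-o(1)$, every such pair of subsets is joined by an edge. Assume that this holds.

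Let $I$ be an independent set of $G(B)$. A label $a$ is *popular* in a cell if $(u,a)\in I$ for at least a fraction $1/\Gamma$ of the vertices $u$ of the cell. The cells without a popular label contribute at most $r\sigma/\Gamma\le1$ to $w(I)$. Let $P_i$ be the set of sites whose cell in layer $i$ has a popular label, and fix one such label in each of these cells.

We claim that at most one layer has $|P_i|\ge2|P|/L$. Suppose that two layers $i\ne j$ do. Let $X_i$ be the set of points $x$ such that $(\tau,x)\in P_i$ for at least $|T|/L$ types $\tau$, and define $X_j$ likewise. Both sets have density at least $1/L$. By (∗∗), there are opposite points $x\in X_i$ and $x'\in X_j$.

Apply lemma 2 to the uniform distribution on the types $\tau$ with $(\tau,x)\in P_i$, each carrying its fixed popular label. Some type $\tau'$ with $(\tau',x')\in P_j$ is not exceptional. With its popular label, $\tau'$ clashes with one of these labelled types $\tau$, and $\kappa(\tau,\tau')>0$.

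The sites $(\tau,x)$ and $(\tau',x')$ are therefore linked. By our assumption, some edge of $B$ joins vertices of the two cells that carry the two popular labels in $I$. This gives an edge inside $I$, a contradiction, and the claim follows.

Consequently $w(I)\le1+1+2r/L\le4$. ∎

**Proof of item 2 of theorem 3.** By lemma 6, $G(B)\in\mathcal X_2$ with probability $1-o(1)$. In a yes-instance its optimum is $r$, by (3). Since $m\le n\le m^4$, ratio $(\ln\ln n)^3/\ln n$ then yields a solution of weight $\Omega(\sqrt{\ln L})$, which exceeds 4 for large $m$. By lemma 7, this distinguishes yes-instances from no-instances with bounded error. ∎

## 6 Maximum clique and maximum $l$-colorable induced subgraph

**Corollary 2.** *Theorems 2 and 3 hold for maximum clique on the complements of the graphs of $\mathcal X_1$ and $\mathcal X_2$. For every fixed $l$, they also hold for maximum $l$-colorable induced subgraph on $\mathcal X_1$ and $\mathcal X_2$, with constants depending on $l$.*

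**Proof.** Complementation preserves the order and the heredity of a class, which gives the first assertion.

For the second, the optimum lies between $\alpha_w(G)$ and $l\alpha_w(G)$, for unit weights as well as for general ones. Our algorithms therefore lose at most a further factor $l$, and the gaps shrink by at most that factor. In theorem 3 the remaining gap, $r/(4l)$, still exceeds $\ln n/(\ln\ln n)^3$ for large $m$. ∎
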